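# What the Terminal State of an Overparameterized SDE Knows: Mutual Information as a Green Energy of the Hessian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The SDE approximation of SGD is driven by noise whose covariance has rank below the sample size $n$. With $d\ge n$ parameters, this makes trajectory-based information bounds infinite. Terminal-state bounds become infinite too if the steady-state covariance is assumed to commute with the Hessian. We drop that assumption and compute the mutual information between weights and data in the Gaussian quadratic model. It is finite exactly when at least $d/(n-1)$ steps have been taken and no Hessian eigenvalue occurs $n$ or more times. For $d\gg n$, its steady-state value exceeds the usual temperature-dependent term by $d^2/(2(n-1))$ times the Green energy of the Hessian spectrum in the stability region of the optimizer. No temperature removes this excess, but momentum reduces it. At a fixed temperature, for a well-spaced spectrum and $n\ll d\ll n^2$, the worst-case generalization gap tends to one without momentum and to zero with sufficiently weak damping. The transition occurs at damping of order $n^2/d^2$.

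## 1 Introduction

The mutual information between a learned model and its training sample controls the generalization gap of every bounded loss (Russo and Zou, 2016; Xu and Raginsky, 2017). Wang and Mao (2024) bring this tool to SGD by replacing mini-batch noise with Gaussian noise of the same covariance. They obtain two families of bounds. The first adds up the information released at each step. The second uses only the steady state $\mathcal N(w_S^*,\Lambda_S)$, and its complexity term is
$$\tfrac12\,\mathbb E\log\det(\Lambda_S^{-1}\Lambda_\mu),\qquad \Lambda_\mu=\operatorname{Cov}(W).\tag{1}$$
(We read their trace-logarithm as a log-determinant, as their proof does.) To evaluate (1), they assume that $\Lambda_S$ commutes with the Hessian.

Both families run into the same obstacle when $d\ge n$. The gradient noise covariance has rank at most $n-1$, while the trajectory bounds need it to be invertible. Under the commutation assumption, $\Lambda_S$ inherits this rank and (1) is infinite. Wang and Mao list positive definiteness as a limitation and suggest passing to a subspace.

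Commutation is the very case in which the dynamics cannot repair the missing rank. Otherwise, the Hessian turns old noise out of the span of the gradients, and the steady state can fill all $d$ dimensions. This raises our question: *how much does the terminal state know about the sample when its covariance has full rank only because it fails to commute with the Hessian?*

The mechanism behind the answer is simple. Each step reaches $n-1$ new directions. A typical direction is therefore reached only by noise that is about $d/n$ steps old, and its variance is exponentially small in $d/n$. These thin directions depend on the sample, and together they carry order $d^2/n$ nats. Our contributions make this precise.

- We characterize when the terminal information is finite (Theorem 3.1). It can be finite although the first step of the trajectory already releases infinite information.
- We bound the steady-state information from both sides for all $d$ and $n$ (Theorem 4.1), and find its leading constant for $d\gg n$, with or without momentum (Theorem 4.2). The main tool is a lower bound on the log-determinant of a Lyapunov solution with random low-rank input (Lemma 4.2). A lower bound on the information extends to arbitrary losses (Corollary 4.1).
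- We show that the excess information is not an artifact of the bound. It governs a transition in the actual worst-case generalization gap, and momentum moves that transition (Theorem 5.1).

## 2 Preliminary

**Notation.** Logarithms are natural, $h$ is differential entropy, and $r=n-1\ge1$. The entrywise product is $\circ$, and $M_A$ is the principal submatrix of $M$ indexed by $A$.

**Expected Generalization Error.** The sample $S=(Z_1,\dots,Z_n)$ is i.i.d., and $Z'$ is a fresh point. Define
$$\operatorname{Gap}=\sup_{0\le f\le1}\ \mathbb E\Big[f(W,Z')-\frac1n\sum_{i=1}^n f(W,Z_i)\Big].$$
The evaluation loss $f$ need not be the training loss. For the algorithms below, $\operatorname{Gap}$ is also the best advantage of a membership test.

**Lemma 2.1** (Xu and Raginsky, 2017). $\operatorname{Gap}\le\sqrt{I(W;S)/(2n)}$.

**SGD and SDE.** With learning rate $\eta$, batch size $1\le b<n$ and momentum $\beta\in[0,1)$, the discrete SDE is
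$$W_t=W_{t-1}-\eta\nabla L_S(W_{t-1})+\beta(W_{t-1}-W_{t-2})+\eta C_S^{1/2}N_t.\tag{2}$$
Here $L_S$ is the empirical risk, the $N_t$ are independent standard Gaussian vectors, and $C_S$ is the covariance of the mini-batch gradient. The initial point $W_0=W_{-1}$ is fixed. Wang and Mao study $\beta=0$.

**The Quadratic Model.** Except in Corollary 4.1, we take
$$\ell(w,z)=\tfrac12w^\top Hw-z^\top w,\qquad Z\sim\mathcal N(0,\Sigma),\qquad H,\Sigma\succ0.$$
In this model the quadratic approximation and the Gaussian steady state are exact. The choice $\Sigma=H$ is maximum likelihood for a Gaussian mean. There the Hessian equals the *population* gradient covariance, and commutation fails only through sampling error.

We work in an eigenbasis of $H$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. Rescaling the coordinates of $w$ and $z$ preserves (2), so we normalize $\Sigma_{jj}=1$ and put $\Delta=-\log\det\Sigma\ge0$. If $\Sigma$ commutes with $H$, we choose the basis so that $\Delta=0$.

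By Gaussian orthogonal invariance,
$$C_S=c_b\,XX^\top/r,\qquad c_b=\tfrac1b-\tfrac1n,$$
where $X\in\mathbb R^{d\times r}$ has i.i.d. $\mathcal N(0,\Sigma)$ columns and is independent of the sample mean $\bar Z$. We write $X_j$ for its rows.

**The Steady State.** Put $x_j=1+\beta-\eta\lambda_j$ and assume stability, that is, $|x_j|<1+\beta$. Let $P_{-1}=0$, $P_0=1$ and $P_{t+1}(x)=xP_t(x)-\beta P_{t-1}(x)$. Define
$$K_{jk}=\sum_{t\ge0}P_t(x_j)P_t(x_k),\qquad R_{jk}=\frac{K_{jk}}{\sqrt{K_{jj}K_{kk}}},\qquad v_j=c_b\eta^2K_{jj}.$$
Unrolling (2) shows that the steady state $W=W_\infty$ satisfies
$$W\mid S\sim\mathcal N(H^{-1}\bar Z,\Lambda_S),\qquad \Lambda_S=V^{1/2}GV^{1/2},\qquad G=R\circ\frac{XX^\top}{r},\tag{3}$$
with $V=\operatorname{diag}(v_j)$. The *temperature* is $\tau=c_b\eta/(2(1-\beta))$. Appendix A shows that $\lambda_jv_j\ge\tau$, and that $\lambda_jv_j\le2\tau$ if $\eta\lambda_j\le1$.

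If $\Delta=0$ and the noise covariance is frozen at its mean, the mutual information is
$$J=\frac12\sum_{j}\log\Big(1+\frac1{n\lambda_j^2v_j}\Big)\le\frac{\operatorname{tr}H^{-1}}{2n\tau}.\tag{4}$$
This is the familiar term that vanishes at high temperature. We use (4) as the definition of $J$ for every $\Sigma$.

## 3 Full Trajectories Versus the Terminal State

**Theorem 3.1.** For $1\le T\le\infty$, $I(W_T;S)$ is finite if and only if $T\ge d/(n-1)$ and every eigenvalue of $H$ has multiplicity at most $n-1$.

For $d\ge n$, the case $T=1$ shows that any bound which sums the information over steps is infinite. Yet if the spectrum is simple, the information in the current iterate becomes finite at step $\lceil d/(n-1)\rceil$ and remains finite. This holds even for $n=2$.

## 4 The Information in the Terminal State

We first isolate the contribution of the noise covariance. Let
$$\Phi=-\tfrac12\,\mathbb E\log\det G,\qquad \omega_r=-\mathbb E\log(\chi_r^2/r)\le 2/r.$$

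**Lemma 4.1.** $\;J+\Phi-\frac12(d\omega_r+\Delta)\le I(W;S)\le J+\Phi$.

When $\Delta=0$, the quantity $J+\Phi$ is exactly (1). So the complexity term of Wang and Mao is within $d/r$ of the true information, and it remains to evaluate $\Phi$.

The next lemma says that Gaussian noise directions fill space at least as well as a scheme that assigns each coordinate to one of $r$ noise sources at random.

**Lemma 4.2.** Let $R$ be any correlation matrix, and let $A\subseteq\{1,\dots,d\}$ contain each index independently with probability $1/r$. Then
$$\mathbb E\log\det\big(R\circ XX^\top/r\big)\ \ge\ r\,\mathbb E\log\det R_A-d\omega_r-\Delta.$$

Without momentum, $K_{jk}=1/(1-x_jx_k)$, so every $\det R_A$ is a Cauchy determinant and factors over pairs. For $\beta=0$ and $0<\varepsilon<1$, define
$$g_{jk}=-\tfrac12\log(1-R_{jk}^2)=\log\frac{\lambda_j+\lambda_k-\eta\lambda_j\lambda_k}{|\lambda_j-\lambda_k|},\qquad g^\varepsilon_{jk}=-\tfrac12\log\big(1-(1-\varepsilon^2)R_{jk}^2\big).$$
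The opposite inequality holds for every low-rank input, random or not.

**Lemma 4.3.** Let $\beta=0$, with arbitrary points $x_j\in(-1,1)$. For every positive semidefinite matrix $C$ of rank at most $r$,
$$\log\det(R\circ C)\le\sum_j\log C_{jj}-\frac1r\sum_{j,k}g^\varepsilon_{jk}+d\log\frac e\varepsilon.$$

**Theorem 4.1.** Let $\beta=0$. For all $d$, $n$, $b$, every stable $\eta$ and every $\varepsilon\in(0,1)$,
$$\frac1{2r}\sum_{j,k}g^\varepsilon_{jk}-\frac d2\log\frac e\varepsilon-\frac\Delta2\ \le\ I(W;S)-J\ \le\ \frac1{2r}\sum_{j\ne k}g_{jk}+\frac dr+\frac\Delta2 .$$

**Remark 4.1.** Neither side involves the batch size. As $\eta\to0$, $g_{jk}$ tends to $\log\frac{\lambda_j+\lambda_k}{|\lambda_j-\lambda_k|}$, which is unchanged when $H$ is rescaled. The excess information therefore depends on how far apart the curvatures are, and making the minimum uniformly flatter does not remove it.

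Since Lemma 4.3 is deterministic, it also applies to data-dependent Hessians. Write $m_\kappa=\lceil\log 2\kappa\rceil$.

**Corollary 4.1.** Consider any loss and data distribution. Suppose that $W$ has finite variance, and that its covariance given $S$ solves the steady-state equation of Wang and Mao (2024, Lemma 4.1),
$$\Lambda_SH_S+H_S\Lambda_S-\eta H_S\Lambda_SH_S=\eta C_S.$$
Suppose also that $\operatorname{rank}C_S\le r$, that the spectrum of $H_S$ lies in $[L/\kappa,L]$, and that $\eta L\le1$. Let $D_0$ be the KL divergence of the law of $W$ from the isotropic Gaussian with the same mean and total variance. Then
$$I(W;S)\ge\frac{d^2}{8r\,m_\kappa}-d-D_0 .$$

We now return to the quadratic model and allow momentum. The *stability region* $\Omega$ is the set of $x\in\mathbb C$ for which both roots of $p^2-xp+\beta$ lie in the open unit disk. It is the interior of the ellipse $\{e^{i\theta}+\beta e^{-i\theta}\}$.

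Let $\varphi$ map $\Omega$ conformally onto the disk, with $\varphi(0)=0$ and $\varphi'(0)>0$. The Green function of $\Omega$ and the Green energy of a measure $\nu$ are
$$g_\Omega(x,y)=\log\left|\frac{1-\varphi(x)\overline{\varphi(y)}}{\varphi(x)-\varphi(y)}\right|,\qquad \mathcal G(\nu)=\iint g_\Omega\,d\nu\,d\nu .$$
For $\beta=0$, $g_\Omega(x_j,x_k)=g_{jk}$.

**Theorem 4.2.** Fix $\beta\in[0,1)$, and let $d/n\to\infty$ with $\Delta=O(d)$. Suppose that the $x_j$ stay in a fixed compact subset of $(-1-\beta,1+\beta)$, that their empirical measure converges weakly to $\nu$, and that
$$\frac1{d^2}\sum_{j\ne k}\log|x_j-x_k|\ \longrightarrow\ \iint\log|x-y|\,d\nu\,d\nu>-\infty .$$
Then
$$I(W;S)=J+(1+o(1))\,\frac{d^2}{2(n-1)}\,\mathcal G(\nu).$$

The sample size may be fixed or may grow. By the law of large numbers for U-statistics, the spectral hypotheses hold almost surely when the $x_j$ are drawn i.i.d. from a measure of finite logarithmic energy on such a compact set.

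**Corollary 4.2.** In Theorem 4.2, let the eigenvalues lie in $[L/\kappa,L]$ with $\kappa>1$.

1. If $\beta=0$ and $\eta L\le1$, then $\mathcal G(\nu)\ge3/(8m_\kappa)$.
2. For every $\beta$, $\mathcal G(\nu)\ge\log(1/\rho)$. Here $\rho$ is the convergence factor of the noiseless method, namely the largest modulus of a root of $p^2-xp+\beta$ over $x\in\operatorname{supp}\nu$.
3. Equality holds in (2) of this corollary for the arcsine spectrum on $[L/\kappa,L]$ with Polyak's parameters, $\sqrt\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\eta=4/(\sqrt L+\sqrt{L/\kappa})^2$. In that case
$$\mathcal G(\nu)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\sim\frac2{\sqrt\kappa}\qquad(\kappa\to\infty).$$

On this spectrum, momentum converges faster than the plain method and also reduces the excess information by a factor of order at least $\sqrt\kappa/\log\kappa$.

**Remark 4.2.** A lower bound also holds for SGD itself. In the quadratic model, its steady state has the same conditional covariance $\Lambda_S$, and $W-H^{-1}\bar Z$ is independent of $\bar Z$. Hence $h(W)\ge h(H^{-1}\bar Z)$. Gaussian maximum entropy, applied to $h(W\mid S)$, then gives
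$$I(W;S)\ge\Phi-\frac\Delta2-\frac12\sum_j\log(n\lambda_j^2v_j).$$

## 5 Consequences for Generalization

Large mutual information need not imply overfitting. We now show that here the information bound locates the actual transition.

**Assumption 1.** We have $\Delta=0$ and $\eta L\le1$. The eigenvalues lie in $[L/\kappa,L]$ and satisfy $|\lambda_j-\lambda_k|\ge\delta L|j-k|/d$ for some $\delta\in(0,1]$. Either $\beta=0$, in which case we set $\gamma=1$, or the damping $\gamma=(1-\beta)/\sqrt{\beta\eta L}$ is at most $1$.

**Theorem 5.1.** Under Assumption 1, there are constants $c_1,C_1>0$, depending only on $\kappa$ and $\delta$, such that:

(a) $\displaystyle c_1\frac{\gamma d^2}{n+\gamma d}-\frac dr\ \le\ I(W;S)-J\ \le\ C_1\frac{\gamma d^2+d}{n}$.

(b) $\displaystyle \operatorname{Gap}\le\frac{C_1}{n}\sqrt{\gamma d^2+d+\frac d{\tau L}}$.

(c) If $\gamma d\ge8$, then at every temperature $\displaystyle \operatorname{Gap}\ge1-C_1\Big(\frac{n^2}{\gamma d^2}\Big)^{1/13}$.

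Fix $\kappa$, $\delta$ and $\tau L$, and let $d=o(n^2)$. Then $\operatorname{Gap}\to0$ if $\gamma d^2/n^2\to0$, and $\operatorname{Gap}\to1$ if $\gamma d^2/n^2\to\infty$. In particular, without momentum the steady state reveals membership almost perfectly once $d\gg n$, however hot it is.

Shrinking $\eta$ and $1-\beta$ in proportion keeps $\tau$ fixed and sends $\gamma$ to zero. The resulting steady state has the same conditional mean as before, and the same coordinate variances up to a factor of two. Yet it generalizes for every bounded loss throughout $d=o(n^2)$. The price is a longer mixing time.

**Table 1.** Summary of the results for $d\ge n$.

| Quantity | Value | Result |
|---|---|---|
| Trajectory information | Infinite | Theorem 3.1 |
| Terminal information, simple spectrum | Finite iff $T\ge d/(n-1)$ | Theorem 3.1 |
| $I(W;S)-J$ for $d\gg n$ | $\sim d^2\mathcal G(\nu)/(2(n-1))$ | Theorem 4.2 |
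| $I(W;S)$ for any loss, no momentum | $\ge d^2/(8rm_\kappa)-d-D_0$ | Corollary 4.1 |
| Gap at fixed temperature, $d=o(n^2)$ | Transition at $\gamma d^2\asymp n^2$ | Theorem 5.1 |

## 6 Other Related Literature

Gaussian steady states of SGD, including versions with momentum, were derived by Mandt et al. (2017) and Liu et al. (2021). Harutyunyan et al. (2021) measure the information in a sample through the steady state. They hold the covariance fixed when the sample is removed, which omits the effect studied here. Zhang et al. (2026) report that the noise covariance is nearly diagonal in the Hessian eigenbasis. In our model with $\Delta=0$, its off-diagonal correlations are only of order $n^{-1/2}$, and they still dominate the information.

Sharp Gaussian approximations such as that of Seo (2026) are stated in Wasserstein distance, which does not resolve exponentially thin directions. Neu et al. (2021) and Peng et al. (2026) avoid singular covariances by adding virtual noise. Livni (2023) shows that accurate convex learners can need information growing with the dimension. Our results instead evaluate the information of a specified algorithm.

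The closest mathematics comes from control theory. The rapid eigenvalue decay of Lyapunov solutions with low-rank input is due to Penzl (2000) and Antoulas et al. (2002), the latter using the Cauchy structure. Beckermann and Townsend (2017) give sharp worst-case decay rates through Zolotarev numbers. Their bounds would also yield a version of Corollary 4.1, with a better leading constant. Olshevsky (2016) relates the smallest Gramian eigenvalue to logarithmic capacity. These are bounds on how small the eigenvalues must be. Theorem 4.2 needs a determinant estimate adapted to the whole spectrum, together with a matching bound in the other direction for inputs of growing rank. We know of no earlier estimate of this kind.

Lemma 4.2 is in the spirit of Barvinok's (1999) Gaussian estimators of mixed discriminants. The free weights in the proof of Lemma 4.3 follow Gurvits's (2008) capacity method. The test in Theorem 5.1(c) is a weighted covariance fingerprinting statistic (cf. Kamath et al., 2022).

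## 7 Limitations and Future Works

Our upper bounds concern the SDE with a fixed Hessian and Gaussian data. Only the lower bounds in Corollary 4.1 and Remark 4.2 go beyond this model. In a neural network, nonlinear terms may fill the thin directions and lower the information.

The gap in Section 5 is the worst case over evaluation losses. The quadratic training loss has gap $\operatorname{tr}(H^{-1}\Sigma)/n$ in the original coordinates, whatever the momentum. Finally, when $d$ is proportional to $n$, we determine the order of the excess information but not its constant.

# Supplementary Material

## A Some Useful Facts

We use the following standard results.

- **Matrix inequalities** (Horn and Johnson, 2013). Entrywise products of positive semidefinite matrices are positive semidefinite (Schur). The determinant of such a matrix is at most the product of the determinants of its diagonal blocks (Hadamard–Fischer). For two such matrices, $\det(M\circ\Sigma)\ge\det\Sigma\prod_jM_{jj}$ (Oppenheim).
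- **Anderson (1955).** If $\xi$ is a centered Gaussian vector and $M\succeq0$, then $(\xi+a)^\top M(\xi+a)$ stochastically dominates $\xi^\top M\xi$.
- **Carbery and Wright (2001).** A nonzero polynomial $Q$ of degree at most $m$ in a standard Gaussian vector satisfies $\mathbb P(|Q|\le t)\le C_m(t/\|Q\|_2)^{1/m}$. In particular, $\mathbb E\log|Q|$ is finite.
- **Cauchy's determinant.** For points $\zeta_a$ in the unit disk,
$$\det\Big[\frac1{1-\zeta_a\bar\zeta_b}\Big]=\prod_a\frac1{1-|\zeta_a|^2}\prod_{a<b}\Big|\frac{\zeta_a-\zeta_b}{1-\zeta_a\bar\zeta_b}\Big|^2.\tag{5}$$
For $\beta=0$ this gives $\log\det R_A=-\sum_{j\ne k\in A}g_{jk}$.

The bound $\omega_r\le2/r$ follows from $\omega_r=\log(r/2)-\psi(r/2)$ and $\log x-\psi(x)\le1/x$, where $\psi$ is the digamma function.

**The kernel.** Let $p,q$ be the roots of $\zeta^2-x_j\zeta+\beta$, and let $p',q'$ be those for $x_k$. Then $P_t(x_j)=(p^{t+1}-q^{t+1})/(p-q)$, with double roots handled by continuity. Summing four geometric series gives $K_{jk}=(1-\beta^2)/D_{jk}$, where
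$$D_{jk}=(1-pp')(1-pq')(1-qp')(1-qq')=\beta\eta^2(\lambda_j-\lambda_k)^2+(1-\beta)^2M_{jk}\tag{6}$$
and $M_{jk}=\eta(1+\beta)(\lambda_j+\lambda_k)-\eta^2\lambda_j\lambda_k$. In particular,
$$\lambda_jv_j=\tau\,\frac{2(1+\beta)}{2(1+\beta)-\eta\lambda_j},$$
which proves the bounds stated before (4). We also have $\eta\sum_tP_t(x_j)=1/\lambda_j$.

**A representation.** Let $\xi_1,\dots,\xi_n$ be i.i.d. $\mathcal N(0,R)$ vectors, independent of $S$, with average $\bar\xi$. The pair $(W,S)$ has the law obtained by setting
$$W_j=\sum_{i=1}^nF_{ij}Z_{ij},\qquad F_{ij}=\frac1{n\lambda_j}+\sqrt{\frac{v_j}r}\,(\xi_{ij}-\bar\xi_j).\tag{7}$$
Indeed, given $S$, this vector is Gaussian with the mean and covariance in (3).

Put $\sigma_j^2=v_j+1/(n\lambda_j^2)$ and $\theta_j=v_j/\sigma_j^2$. Then $\operatorname{Var}W_j=\sigma_j^2$, and
$$\sum_iF_{ij}^2\ \overset{d}{=}\ \sigma_j^2\big(1-\theta_j+\theta_j\chi_r^2/r\big).\tag{8}$$
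Given $F$, the vector $W$ is Gaussian with covariance $(F^\top F)\circ\Sigma$. We use Oppenheim's inequality, together with $\log(1-\theta+\theta u)\ge\theta\log u$, to bound $h(W\mid F)$ from below. This gives
$$-\frac{d\omega_r+\Delta}2\ \le\ h(W\mid F)-\frac12\sum_j\log(2\pi e\sigma_j^2)\ \le\ h(W)-\frac12\sum_j\log(2\pi e\sigma_j^2)\ \le\ 0.\tag{9}$$

For finite $T$, the same argument applies after a deterministic shift. One replaces $K$ by $K^{(T)}_{jk}=\sum_{t<T}P_t(x_j)P_t(x_k)$ and $1/\lambda_j$ by $\eta\sum_{t<T}P_t(x_j)$. Since $K^{(T)}_{jj}\ge1$, the vector $W_T$ has a density and finite entropy for every $T\ge1$.

## B Omitted Proofs in Section 3

### Proof of Theorem 3.1

Given $S$, the iterate $W_T$ is Gaussian with covariance proportional to $K^{(T)}\circ XX^\top$. Let $Q(X)$ be the determinant of this matrix.

If the polynomial $Q$ is nonzero, then $h(W_T\mid S)$ is finite, and so is $I(W_T;S)$. If $Q\equiv0$, the conditional law lives on a proper affine subspace while the marginal law has a density. Hence $I(W_T;S)=\infty$.

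The rank of $K^{(T)}\circ XX^\top$ is at most $Tr$. Its principal block for a repeated eigenvalue is a multiple of a block of $XX^\top$, and so has rank at most $r$. This proves that both conditions are necessary for $Q\not\equiv0$.

Conversely, assume both conditions. Take $X_j$ to be the standard basis vector of $\mathbb R^r$ indexed by $j\bmod r$. The matrix splits into blocks indexed by residue classes. Each class contains at most $\lceil d/r\rceil\le T$ eigenvalues, and these are distinct because the eigenvalues are sorted. Since $P_t$ is monic of degree $t$, the vectors $(P_t(x_j))_{t<T}$ within a class are linearly independent. Every block is therefore positive definite, and $Q(X)>0$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

By (3), $h(W\mid S)=\frac12\sum_j\log(2\pi ev_j)-\Phi$. Subtract this from (9) and use $J=\frac12\sum_j\log(\sigma_j^2/v_j)$. If $\Phi=\infty$, the information is infinite, as in Appendix B. ∎

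### C.2 Proof of Lemma 4.2

If $R$ is singular, the right side is $-\infty$, so assume that it is not. Write $\Gamma$ for the Gram determinant. For linearly independent vectors $a=(a_1,\dots,a_m)$ of arbitrary lengths, set
$$f_m(a)=\mathbb E\log\Gamma\big(X_j\otimes a_j/\sqrt r:\ j\le m\big),\qquad \phi_m(a)=r\,\mathbb E\log\Gamma\big(a_j:\ j\in A,\ j\le m\big).$$
Both are finite. Given the earlier rows, $X_j$ is Gaussian with covariance $s_j^2I_r$, where $\prod_js_j^2=\det\Sigma$. We prove by induction on $m$, for all such families $a$, that
$$f_m(a)\ge\phi_m(a)+\sum_{j\le m}(\log s_j^2-\omega_r).\tag{10}$$
The lemma is the case $m=d$, with $a$ having Gram matrix $R$. The case $m=0$ is trivial.

Let $\Pi$ project onto the orthogonal complement of the vectors $X_j\otimes a_j$, $j<m$. Define the positive definite $r\times r$ matrix $M$ by $y^\top My=\|\Pi(y\otimes a_m)\|^2$. Then
$$f_m(a)=f_{m-1}(a)+\mathbb E\log(X_m^\top MX_m/r).$$

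Condition on the earlier rows. By Anderson's inequality, replacing $X_m$ by $s_m\xi$, with $\xi$ standard Gaussian, can only decrease the last expectation. Write $u=\xi/\|\xi\|$ in an eigenbasis of $M$, whose eigenvalues we call $\mu_i$. Concavity gives $\log\sum_i\mu_iu_i^2\ge\sum_iu_i^2\log\mu_i$, and $\mathbb Eu_i^2=1/r$. Hence
$$f_m(a)\ge f_{m-1}(a)+\log s_m^2-\omega_r+\tfrac1r\,\mathbb E\log\det M.\tag{11}$$

Let $a_j'$ be the component of $a_j$ orthogonal to $a_m$. Consider the family formed by the vectors $X_j\otimes a_j/\sqrt r$ for $j<m$ and the vectors $e_i\otimes a_m$ for $i\le r$. Computing its Gram determinant in the two possible orders gives
$$\Gamma\big(X_j\otimes a_j/\sqrt r:j<m\big)\,\det M=\|a_m\|^{2r}\,\Gamma\big(X_j\otimes a'_j/\sqrt r:j<m\big).$$
Substituting this into (11),
$$f_m(a)\ge\big(1-\tfrac1r\big)f_{m-1}(a)+\tfrac1rf_{m-1}(a')+\log\|a_m\|^2+\log s_m^2-\omega_r.$$
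On the other hand, conditioning on whether $m\in A$ gives
$$\phi_m(a)=\big(1-\tfrac1r\big)\phi_{m-1}(a)+\tfrac1r\phi_{m-1}(a')+\log\|a_m\|^2.$$
Applying the induction hypothesis to $a$ and $a'$ proves (10). ∎

### C.3 Proof of Lemma 4.3

We may assume that the diagonal of $C$ is positive, and then rescale it to one. Write $C_{jk}=\langle y_j,y_k\rangle$ with unit vectors $y_j\in\mathbb R^r$, and $R_{jk}=\langle a_j,a_k\rangle$.

For positive weights $U=\operatorname{diag}(u_j)$,
$$\det(R\circ C)\prod_ju_j\le\det\big(I+U^{1/2}(R\circ C)U^{1/2}\big)=\det\Big(I+\sum_ju_j\,y_jy_j^\top\otimes a_ja_j^\top\Big).$$
The right side is unchanged if all the $y_j$ are multiplied by the same orthogonal matrix. Averaging over the orthogonal group replaces $y_jy_j^\top$ by $I_r/r$. Concavity of $\log\det$ therefore gives
$$\det(R\circ C)\prod_ju_j\le\det(I+RU/r)^r=\Big(\sum_{A}r^{-|A|}\det R_A\prod_{j\in A}u_j\Big)^r.\tag{12}$$

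The matrix $g^\varepsilon$ is positive semidefinite, by Schur's theorem and the expansion
$$g^\varepsilon_{jk}=\sum_{l\ge1}\frac{(1-\varepsilon^2)^lR_{jk}^{2l}}{2l}.$$
Its diagonal entries equal $\log(1/\varepsilon)$, and $g^\varepsilon_{jk}\le g_{jk}$.

Put $E=\mathbf 1^\top g^\varepsilon\mathbf 1$ and choose $u_j=\varepsilon\exp\big(\frac2r\sum_kg^\varepsilon_{jk}\big)$. By (5), every set $A$ satisfies
$$\log\Big(\det R_A\prod_{j\in A}u_j\Big)\le-\mathbf 1_A^\top g^\varepsilon\mathbf 1_A+\frac2r\mathbf 1_A^\top g^\varepsilon\mathbf 1\le\frac E{r^2},$$
where the last step completes the square. The right side of (12) is thus at most $e^{E/r}(1+1/r)^{rd}\le e^{E/r+d}$. Dividing by $\prod_ju_j=\varepsilon^de^{2E/r}$ proves the lemma. ∎

### C.4 Proof of Theorem 4.1

Each pair of indices belongs to $A$ with probability $1/r^2$. By (5),
$$r\,\mathbb E\log\det R_A=-\frac1r\sum_{j\ne k}g_{jk}.$$
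Apply Lemma 4.2, and apply Lemma 4.3 with $C=XX^\top/r$, for which $\mathbb E\log C_{jj}=-\omega_r$. This gives
$$\frac1{2r}\sum_{j,k}g^\varepsilon_{jk}-\frac d2\log\frac e\varepsilon+\frac{d\omega_r}2\ \le\ \Phi\ \le\ \frac1{2r}\sum_{j\ne k}g_{jk}+\frac{d\omega_r+\Delta}2.\tag{13}$$
Now use Lemma 4.1. ∎

### C.5 Proof of Corollary 4.1

Fix $S$ and work in an eigenbasis of $H_S$. The steady-state equation gives $\Lambda_S=\eta^2K\circ C_S$, where $K$ is the kernel for $\beta=0$.

Put $s_j=\log\frac{\eta\lambda_j}{2-\eta\lambda_j}$. Then $R_{jk}=\operatorname{sech}((s_j-s_k)/2)$, and the $s_j$ lie in an interval of length at most $\log2\kappa$. Cover this interval by $m_\kappa$ cells of length one. By Cauchy–Schwarz, at least $d^2/m_\kappa$ ordered pairs share a cell. Each such pair has $R_{jk}^2\ge\operatorname{sech}^2(1/2)>3/4$. Hence
$$\sum_{j,k}R_{jk}^2\ge\frac{3d^2}{4m_\kappa}.\tag{14}$$

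For $\varepsilon=1/2$ we have $g^\varepsilon_{jk}\ge\frac38R_{jk}^2$. Lemma 4.3 and the AM–GM inequality give
$$\log\det\Lambda_S\le d\log\frac{\operatorname{tr}\Lambda_S}d-\frac{d^2}{4rm_\kappa}+2d.$$
We may assume $D_0<\infty$. Then $h(W)=\frac d2\log\big(2\pi e\operatorname{tr}\Lambda_\mu/d\big)-D_0$, whereas $h(W\mid S)\le\frac12\mathbb E\log\det(2\pi e\Lambda_S)$. Jensen's inequality and $\mathbb E\operatorname{tr}\Lambda_S\le\operatorname{tr}\Lambda_\mu$ finish the proof. ∎

### C.6 Proof of Theorem 4.2

*Step 1: momentum acts as a conformal change of the spectrum.* By symmetry, $\varphi$ is real on the real axis. Let $K^\varphi_{jk}=1/(1-\varphi(x_j)\varphi(x_k))$. We claim that
$$B^{-1}K^\varphi\preceq K\preceq BK^\varphi\tag{15}$$
for a constant $B$ depending only on $\beta$.

For a polynomial $f=\sum_tc_tP_t$, let $\|f\|_*^2=\sum_t|c_t|^2$. With $p=e^{i\theta}$ and $q=\beta e^{-i\theta}$, Parseval's identity gives
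$$\int_0^{2\pi}|p-q|^2\,|f(p+q)|^2\,\frac{d\theta}{2\pi}=\sum_t|c_t|^2\big(1+\beta^{2t+2}\big).$$
We have $1-\beta\le|p-q|\le1+\beta$. Because $\partial\Omega$ is analytic, $\varphi$ extends analytically across it with nonvanishing derivative. So $\|f\|_*$ is comparable to the Hardy norm $\|f\circ\varphi^{-1}\|_{H^2}$, with constants depending only on $\beta$. By Runge's theorem, the functions $f\circ\varphi^{-1}$ are dense in $H^2$.

For $a\in\mathbb R^d$, consider the functional $f\mapsto\sum_ja_jf(x_j)$. Its squared dual norm is $a^\top Ka$ for the first norm and $a^\top K^\varphi a$ for the second. This proves (15).

By Schur's theorem, (15) survives entrywise multiplication by $XX^\top$. It also makes the diagonals of $K$ and $K^\varphi$ comparable. Thus $|\Phi-\Phi^\varphi|\le d\log B$, where $\Phi^\varphi$ is defined using the normalization $R^\varphi$ of $K^\varphi$.

*Step 2: the limit.* The kernel $K^\varphi$ is the momentum-free kernel at the points $\varphi(x_j)$. So (13) applies to $\Phi^\varphi$, with $g_\Omega(x_j,x_k)$ in place of $g_{jk}$. By Lemma 4.1,
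$$I(W;S)-J=\Phi^\varphi+O(d),$$
and $d=o(d^2/r)$.

The function $g_\Omega(x,y)+\log|x-y|$ is continuous on compact subsets of $\Omega\times\Omega$. The hypotheses therefore give $d^{-2}\sum_{j\ne k}g_\Omega(x_j,x_k)\to\mathcal G(\nu)$, which proves the upper bound.

For the lower bound, fix $\varepsilon$. The regularized kernel $g^\varepsilon_\Omega$ is bounded and continuous, so weak convergence yields
$$\liminf\ \frac{2r}{d^2}\,\Phi^\varphi\ge\iint g_\Omega^\varepsilon\,d\nu\,d\nu.$$
As $\varepsilon\downarrow0$, the right side increases to $\mathcal G(\nu)$. ∎

### C.7 Proof of Corollary 4.2

Part 1 follows from $g_{jk}\ge R_{jk}^2/2$ and the cell argument for (14), applied to $\nu$.

For part 2, let $p(x)$ be a root of $p^2-xp+\beta$ of largest modulus, so that $|p(x)|\ge\sqrt\beta$. Let $\nu_\rho$ be the law of $\zeta+\beta/\zeta$ for $\zeta$ uniform on the circle $|\zeta|=\rho$. Since
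$$x-\zeta-\beta/\zeta=(p-\zeta)\big(1-\beta/(p\zeta)\big),$$
Jensen's formula gives $\int\log|x-y|\,d\nu_\rho(y)=\log\max(|p(x)|,\rho)$.

This expression vanishes on $\partial\Omega$, so its negative is the Green potential of $\nu_\rho$. That potential equals $\log(1/\rho)$ on the supports of both $\nu$ and $\nu_\rho$. The Green energy of a difference of finite-energy measures is nonnegative (Saff and Totik, 1997, Section II.5). Hence
$$0\le\mathcal G(\nu-\nu_\rho)=\mathcal G(\nu)-\log(1/\rho).$$

For part 3, Polyak's parameters map $[L/\kappa,L]$ onto $[-2\sqrt\beta,2\sqrt\beta]$. Then $\rho=\sqrt\beta$, and $\nu_\rho$ is the arcsine law on this interval. ∎

## D Omitted Proofs in Section 5

Throughout this appendix, $\Sigma=I$. Assumption 1 gives $\eta L/\kappa\le M_{jk}\le4\eta L$. Put $s_{jk}=|\lambda_j-\lambda_k|/(\gamma L)$. By (6),
$$R_{jk}\ge\frac1{\kappa(4+s_{jk}^2)},\qquad\text{and, if }\beta>0,\qquad R_{jk}\le\frac{4\kappa}{1+s_{jk}^2}.\tag{16}$$

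### D.1 Proof of the upper bound in Theorem 5.1(a), and of (b)

If $\beta=0$, then $g_{jk}\le\log\frac{2d}{\delta|j-k|}$. Comparison with an integral gives $\sum_{j\ne k}g_{jk}\le2d^2\log(2e/\delta)$, and Theorem 4.1 applies.

Now let $\beta>0$. Let $a_j\in\ell^2$ be the normalization of the sequence $(P_t(x_j))_{t\ge0}$. Complete it to an orthonormal basis $(a_j,a_j')$ of the span of $(P_t(x_j))_{t\ge0}$ and $(P_{t-1}(x_j))_{t\ge0}$. The Hadamard–Fischer inequality gives
$$\det R_A\ge\Gamma(a_j,a_j':j\in A).$$

Over $\mathbb C$, the $j$th span is also spanned by the geometric sequences $(p^t)$ and $(q^t)$ of the two roots. The right side is therefore the Cauchy determinant (5) of all these roots, divided by the determinants of its $2\times2$ diagonal blocks. Double roots are handled by continuity.

For $j\ne k$, the product of the four differences between the roots for $x_j$ and those for $x_k$ is $\beta(x_j-x_k)^2$. Together with (6), this yields
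$$-\log\det R_A\le\sum_{j\ne k\in A}\log\frac{D_{jk}}{\beta(x_j-x_k)^2}\le\sum_{j\ne k\in A}\log\Big(1+\frac4{s_{jk}^2}\Big).$$
We have $s_{jk}\ge\delta|j-k|/(\gamma d)$ and $\int_0^\infty\log(1+a^2/t^2)\,dt=\pi a$. So the sum of the last terms over all pairs $j\neq k$ is at most $4\pi\gamma d^2/\delta$. Lemmas 4.1 and 4.2 now give
$$I(W;S)\le J+\frac{2\pi\gamma d^2}{\delta r}+\frac dr.$$

In both cases, part (b) follows from Lemma 2.1 and (4). ∎

### D.2 Proof of the lower bound in Theorem 5.1(a)

Let $y_1,\dots,y_d>-1$ be the eigenvalues of $G-I$, and let $m_l=\mathbb E\sum_jy_j^l$. Expanding the traces and using Gaussian moments gives
$$m_1=0,\qquad m_2=\frac{\|R\|_F^2+d}r,\qquad m_3=\frac{\operatorname{tr}R^3+3\|R\|_F^2+4d}{r^2}\le\frac{\|R\|_{\rm op}+7}{r}\,m_2 .$$
For $y>-1$ we have $y-\log(1+y)\ge y^2/(2(2+y))$. By Cauchy–Schwarz,
$$2\Phi\ge\frac{m_2^2}{2(2m_2+m_3)}\ge\frac{\|R\|_F^2}{2(2r+\|R\|_{\rm op}+7)}.$$

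Cover the spectrum by $\lceil1/\gamma\rceil\le2/\gamma$ cells of width $\gamma L$. Pairs in the same cell have $R_{jk}\ge1/(5\kappa)$ by (16). Therefore $\|R\|_F^2\ge\gamma d^2/(50\kappa^2)$.

If $\beta=0$, then $\|R\|_{\rm op}\le d=\gamma d$. If $\beta>0$, bounding the row sums by (16) gives $\|R\|_{\rm op}\le1+4\pi\kappa\gamma d/\delta$. Lemma 4.1 completes the proof. ∎

### D.3 Proof of Theorem 5.1(c)

Define
$$\bar R_{jk}=\sqrt{(1-\theta_j)(1-\theta_k)}+\sqrt{\theta_j\theta_k}\,R_{jk},\qquad N=\sum_{j\ne k}\bar R_{jk}^2,$$
and consider the statistic
$$Q(w,z)=\sum_{j\ne k}\bar R_{jk}\,\frac{w_jw_k}{\sigma_j\sigma_k}\,z_jz_k .$$

*A fresh point.* By (7) and (8), $\mathbb E(W_j/\sigma_j)^4=3(1+2\theta_j^2/r)\le9$. Since $Z'$ is independent of $W$,
$$\mathbb E\,Q(W,Z')^2=2\sum_{j\ne k}\bar R_{jk}^2\,\frac{\mathbb E\,W_j^2W_k^2}{\sigma_j^2\sigma_k^2}\le18N.$$

*A training point.* Given $F$, different coordinates in (7) are independent. So for $j\ne k$,
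$$\mathbb E[W_jZ_{ij}W_kZ_{ik}]=\mathbb E[F_{ij}F_{ik}]=\sigma_j\sigma_k\bar R_{jk}/n.$$
Hence $\mathbb E\,Q(W,Z_i)=N/n$. Moreover, $Q(W,Z_i)$ is a polynomial of degree at most six in Gaussian variables, and its $L^2$ norm is at least $N/n$.

*The loss.* Take $f(w,z)=\mathbf 1\{|Q(w,z)|\le s\sqrt N\}$. Apply Chebyshev's inequality to the fresh point and the Carbery–Wright inequality to the training points. This gives
$$\operatorname{Gap}\ge1-\frac{18}{s^2}-C_6\Big(\frac{sn}{\sqrt N}\Big)^{1/6}.$$
The choice $s=(\sqrt N/n)^{1/13}$ yields
$$\operatorname{Gap}\ge1-(18+C_6)\big(n^2/N\big)^{1/13}.$$

It remains to bound $N$ from below. Split each cell of Appendix D.2 according to whether $\theta_j\ge1/2$, which gives at most $4/\gamma$ classes. Two indices in the same class satisfy $\bar R_{jk}\ge R_{jk}/2\ge1/(10\kappa)$. At least $\gamma d^2/4-d$ ordered pairs of distinct indices share a class. When $\gamma d\ge8$, it follows that
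$$N\ge\frac{\gamma d^2}{800\kappa^2}$$
at every temperature. ∎
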